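# Optimal Black-Box Estimation and Auditing of $f$-DP under Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

A central advantage of $f$-Differential Privacy ($f$-DP) is that trade-off curves compose exactly. Existing black-box estimators of these curves, however, are analyzed for a single run of a mechanism. We determine, up to logarithmic factors, how well the curve of an $m$-fold composition can be estimated from $n$ single runs. If the output log-densities are $s$-Hölder on $[0,1]^d$, the minimax error in Lévy distance is
$$n^{-s/(2s+d)}+\sqrt m\; n^{-2s/(4s+d)},$$
truncated at one. The first term is the error for one run. The second is the limit for detecting any leakage at all. In particular, polynomially many steps can be composed without a loss in the rate. We also find the minimax rate on $\mathbb R^d$, which covers the Gaussian, Laplace and subsampled Gaussian mechanisms. In both settings, constant accuracy takes about $m^{1+d/(4s)}$ runs, whereas training a successful attack takes $m^{1+d/(2s)}$. Finally, we construct an auditor that needs polynomially fewer runs than any attack and controls false detections without smoothness assumptions.

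## 1 Introduction

Private systems are usually assembled from simple mechanisms that are called many times. The framework of $f$-DP [8] is designed for this situation. It describes each step by a trade-off curve, and the whole system by the tensor product of these curves.

Askin et al. [1] showed that the trade-off curve of an unknown mechanism can be consistently estimated from its outputs. They also gave an auditor for claimed curves, and they named sample size and output dimension as the main obstacles. A complete curve estimate suggests a way around the second obstacle: estimate the low-dimensional steps, then compose the estimates. Versions of this idea are already used in practice [6, 19].

The difficulty is that estimation errors are composed too. A system with $m$ steps and a moderate total budget leaks very little per step. This leakage can lie far below the noise of a density estimator. We therefore consider two objectives:

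* **Estimation:** From $n$ runs of a mechanism on each of two neighboring datasets, estimate the trade-off curve of its $m$-fold composition.
* **Auditing:** From the same data, decide whether the composition violates a claimed curve.

### Contributions

1. We construct an estimator for composed curves and prove a lower bound that matches it up to logarithms, jointly in $n$ and $m$ (Theorem 4.3). One estimated curve attains the rate for all $m$ at once (Corollary 4.4).
2. We give an auditor for composed claims whose false detection guarantee holds for every mechanism (Theorem 5.1). Its sample size is optimal up to logarithms for $s\ge d/4$. For all $s$ and $d$, it is polynomially smaller than the sample size needed to train an attack.

For constant accuracy and up to logarithms, the approaches compare as follows.

| Approach | Number of runs |
|---|---|
| Estimate one step to accuracy $1/m$ and add up the errors | $m^{2+d/s}$ |
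| Train any attack on the composed output | at least $m^{1+d/(2s)}$ |
| This paper (optimal) | $m^{1+d/(4s)}$ |

**Paper Organization.** Sections 2 and 3 contain background and an outline of the method. Section 4 treats estimation and Section 5 treats auditing. Examples, related work and open questions follow in Sections 6–8. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Trade-off curves and composition

As in [1], we fix neighboring datasets $D,D'$. The outputs $M(D)$ and $M(D')$ have laws $P,Q$ with densities $p,q$. The *privacy loss* is $\ell=\log(q/p)$. The value $T(\alpha)$ of the trade-off curve is the least type-II error of a level-$\alpha$ test of $P$ against $Q$.

For pairs $(P_i,Q_i)$ with curves $T_i$, the curve of the product pair is written $T_1\otimes\dots\otimes T_m$, or $T^{\otimes m}$ for equal factors. If step $i$ is $T_i$-DP for every history, then the adaptive composition is $T_1\otimes\dots\otimes T_m$-DP [8].

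### 2.2 Distance between curves

Extend $T$ by zero beyond $1$. For $t>0$ let
$$B_T(t)=\min_\alpha\{T(\alpha)+t\alpha\}=\int\min(q,tp),\qquad\text{so that}\qquad T(\alpha)=\sup_{t>0}\{B_T(t)-t\alpha\}.$$
We measure errors by
$$\operatorname{dist}(T,T')=\sup_{t>0}\frac{|B_T(t)-B_{T'}(t)|}{1+t}.$$
By the two formulas above, $\operatorname{dist}(T,T')\le\eta$ if and only if $T(\alpha+\eta)-\eta\le T'(\alpha)$ for all $\alpha$, and likewise with $T,T'$ exchanged. This is the Lévy distance. It compares entire curves by means of small squares, like the confidence regions of [1]. Note that $1-B_T(1)$ is the total variation distance $\mathrm{TV}(P,Q)$.

### 2.3 The Hellinger transform

For $\omega\in\mathbb R$ define
$$\psi(\omega)=\int\sqrt{pq}\;e^{i\omega\ell}.$$
We have $|\psi(\omega)|\le\psi(0)\le1$, and transforms multiply under composition. Since $\min(q,tp)=\sqrt{tpq}\,e^{-|\ell-\log t|/2}$, the Fourier representation of $e^{-|x|/2}$ gives
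$$B_{T_1\otimes\dots\otimes T_m}(t)=\frac{\sqrt t}{2\pi}\int_{\mathbb R}\frac{t^{-i\omega}\prod_{j=1}^m\psi_j(\omega)}{\omega^2+1/4}\,d\omega.\tag{1}$$
Formulas of this type underlie privacy accounting for known mechanisms [22].

**Notations.** Constants $c,C>0$ depend only on the model parameters $s,d,L$ below, and $\asymp$ means equality up to such constants. The symbol $x\lesssim y$ also hides logarithms: it means $x\le C(\log n)^Cy$. Throughout, $n$ exceeds a constant.

## 3 Overview of Techniques

We first explain informally why a good estimate of $T$ need not compose well. Density estimators resolve $\ell$ up to $\sigma=n^{-s/(2s+d)}$. If $P=Q$, a plug-in estimator mistakes noise of this size for leakage. Conversely, a trained attack can miss true leakage of this size. After $m$ steps, both mistakes grow to $\sqrt m\,\sigma$.

Formula (1) shows where precision is needed. The power $\psi(\omega)^m$ is negligible unless $|\psi(\omega)|$ is close to one. It therefore suffices to estimate $\psi(\omega)$ with an error that is small *relative to* $1-|\psi(\omega)|+1/m$.

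The frequencies that demand high precision also reveal structure. If $|\psi(\omega)|$ is close to one, then $\ell$ mostly lies near a lattice of spacing $2\pi/|\omega|$. We round a pilot estimate of $\ell$ to this lattice wherever the pilot is within its own error margin of a lattice point. The squared $L^2$ error of the rounded pilot is then bounded by a multiple of $(1-|\psi(\omega)|)/\omega^2$, however small this quantity is.

Finally, we expand $\psi$ to second order around the rounded pilot. The quadratic term measures the leakage that the pilot has missed. Its size can be estimated at the two-sample testing rate, even though its location cannot be learned. Because of the rounding, the cubic remainder is a relative error and does not accumulate.

## 4 Goal 1: Estimating Composed Curves

### 4.1 The estimator

Let the output space $\mathcal X$ be $[0,1]^d$ or $\mathbb R^d$, and let $s>0$. The $C^s$ norm bounds all derivatives of order $0,\dots,\lceil s\rceil-1$, together with the Hölder constant of the highest ones, with exponent $s-\lceil s\rceil+1$.

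**Assumption 1.** The densities $p,q$ are positive on $\mathcal X$. For $f\in\{p,q\}$ and all $R\ge1$,
$$\|\log f\|_{C^s(\mathcal X\cap[-R,R]^d)}\le LR^L,\qquad \int_{|x|_\infty>R}f\le Le^{-R^{1/L}}.$$

We denote this class of pairs by $\mathcal F$. No shape condition is placed on the trade-off curve. The privacy loss may have atoms, and on $\mathbb R^d$ it may be unbounded.

Our method uses two kinds of density estimators. The *pilots* $\hat p,\hat q$ are computed from half of the data. The *fine estimators* have the form $\tilde f(x)=N^{-1}\sum_{j\le N}K(x,X_j)$. We list the properties we need separately, because the auditor will use them without Assumption 1.

**Assumption 2.** The densities $p,q$ are positive on $\mathcal X$. There are known numbers with $n^{-1/2}\le\rho\le\Delta/\sqrt m$, $\Delta\le1$ and $1\le\kappa\lesssim1$. There is a known set $\mathcal K$ of volume $\lesssim1$ with $P(\mathcal K^c)+Q(\mathcal K^c)\lesssim1/n$. For $f\in\{p,q\}$:

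i) With probability at least $1-n^{-6}$,
$$|\hat f-f|\le\kappa\big(\Delta f+\Delta\sqrt{f/m}+\Delta^2/m\big)\quad\text{on }\mathcal K.\tag{2}$$

ii) The set $\mathcal K$ is tiled by cubes of volume $1/k$, where $k\lesssim n^2\rho^4$. On each cube, $f$ varies by at most a factor $2$. The kernel $K(x,y)$ vanishes unless $x,y$ share a cube, $|K|\lesssim k$, and $|\mathbb E\tilde f-f|\lesssim\rho f$ on $\mathcal K$.

We divide the second half of the data into $\lceil80\log n\rceil$ blocks. Each block has three parts, with $N\asymp n/\log n$ samples per distribution in each part. The first part gives empirical measures $P_N,Q_N$. The other two give fine estimators $(\tilde p_1,\tilde q_1)$ and $(\tilde p_2,\tilde q_2)$.

**Algorithm 1 (estimate of $\psi(\omega)$).** Put $z=\frac12+i\omega$ and $\bar\omega=1+|\omega|$.

1. If $400\kappa\bar\omega\Delta>1$, return $0$.
2. Define an error margin and a working region:
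$$\tau=20\kappa\Delta\big(1+(m(\hat p\wedge\hat q))^{-1/2}\big),\qquad G=\{x\in\mathcal K:\ \hat p\wedge\hat q>0,\ \bar\omega\tau\le\tfrac1{10}\}.$$
On $G$, let $\hat\ell=\log(\hat q/\hat p)$.
3. For $\theta\in\{2\pi j/n:0\le j<n\}$, let $\mathcal L_\theta=\{y:\omega y-\theta\in2\pi\mathbb Z\}$. If $|\omega|<1$, let $\mathcal L_\theta=\{0\}$ instead. Define $g_\theta(x)$ as the point of $\mathcal L_\theta$ within $2\tau(x)$ of $\hat\ell(x)$ if there is one, and as $\hat\ell(x)$ otherwise.
4. With $\tilde y_j=\tilde q_je^{-g_\theta}-\tilde p_j$, compute in each block
$$\hat A_\theta=(1-z)\int_Ge^{zg_\theta}dP_N+z\int_Ge^{(z-1)g_\theta}dQ_N,$$
$$\hat I_\theta=\int_G\frac{e^{zg_\theta}}{\hat p}\,\tilde y_1\tilde y_2,\qquad \hat S_\theta=\int_G\frac{e^{g_\theta/2}}{\hat p}\,\tilde y_1\tilde y_2.$$
Replace each statistic by its median over the blocks, treating real and imaginary parts separately.
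5. Let $\hat\theta$ minimize $\hat S_\theta$. Return the projection $\hat\psi(\omega)$ of $\hat A_{\hat\theta}+\frac{z(z-1)}2\hat I_{\hat\theta}$ onto the unit disc.

The next result is the relative error bound announced in Section 3.

**Proposition 4.1.** Let Assumption 2 hold, and condition on pilots that satisfy (2). For each $\omega$ with $400\kappa\bar\omega\Delta\le1$, with probability at least $1-n^{-6}$,
$$|\hat\psi(\omega)-\psi(\omega)|\lesssim\bar\omega\Delta\Big(1-|\psi(\omega)|+\frac1m\Big).$$

Let $\hat B$ be the real part of (1) with each $\psi_j$ replaced by $\hat\psi_j$. Let $\hat T_m$ be a trade-off curve that minimizes $\sup_t|B_{\hat T_m}(t)-\hat B(t)|/(1+t)$ up to $1/n$.

**Proposition 4.2.** Suppose that each of $m$ pairs satisfies Assumption 2 with the same parameters. With probability at least $1-n^{-3}$,
$$\sup_{t>0}\frac{|\hat B(t)-B_{T_1\otimes\dots\otimes T_m}(t)|}{1+t}\lesssim\Delta,\qquad\text{and hence}\qquad\operatorname{dist}(\hat T_m,T_1\otimes\dots\otimes T_m)\lesssim\Delta.$$

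The samples for different steps need not be independent. A mechanism that is called repeatedly is therefore sampled only once, with $n$ runs per dataset.

### 4.2 The minimax rate

Set $\bar m=1$ if $\mathcal X=[0,1]^d$, and $\bar m=m$ if $\mathcal X=\mathbb R^d$. Define
$$\sigma=(\bar m/n)^{s/(2s+d)},\qquad\rho=n^{-2s/(4s+d)},\qquad\Delta_{n,m}=\sigma+\sqrt m\,\rho.\tag{3}$$

**Theorem 4.3.** Let $s>0$, $d\ge1$ and $m\ge1$.

1) For any $m$ pairs in $\mathcal F$, the estimator above, built from piecewise polynomial density estimators, satisfies
$$\operatorname{dist}(\hat T_m,T_1\otimes\dots\otimes T_m)\le C(\log n)^C\Delta_{n,m}$$
with probability at least $1-n^{-3}$.

2) If $L\ge L_0(s,d)$, then every estimator $\hat T$ based on $n$ samples from each of $P$ and $Q$ satisfies
$$\sup_{(P,Q)\in\mathcal F}\mathbb E\operatorname{dist}(\hat T,T^{\otimes m})\ge c\min\Big\{1,\ \frac{\sigma}{(\log n)^3}+\sqrt m\,\rho\Big\}.$$

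Up to logarithms, the number of runs needed for accuracy $\eta$ is therefore
$$\bar m\,\eta^{-(2+d/s)}+(m/\eta^2)^{1+d/(4s)}.$$
The second term is already required to distinguish a perfectly private mechanism from one whose composition leaks $\eta$.

On the cube, the first term does not involve $m$. The curve $T^{\otimes m}$, which concerns an output of dimension $md$, is then estimable at the same rate as $T$ for all
$$m\le n^{2sd/((2s+d)(4s+d))}.$$
On $\mathbb R^d$, the factor $\bar m=m$ comes from tail regions of probability about $1/m$. The composition visits them, but the data contain only about $n/m$ points from them.

The estimate can also be delivered as one curve, to be passed to any standard accountant.

**Corollary 4.4.** There is an estimated trade-off curve $\hat T$ such that, for every pair in $\mathcal F$, with probability at least $1-n^{-2}$,
$$\operatorname{dist}(\hat T^{\otimes m},T^{\otimes m})\lesssim\Delta_{n,m}\qquad\text{for all }m\ge1.$$

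**Remark 1.** Smoothness of the *logarithms* matters. Suppose that $p,q$ are merely $s$-Hölder on the cube, with no positive lower bound. Then for $m\le n$ the minimax error is at least $c\min\{1,m(mn)^{-s/(2s+d)}\}/(\log n)^3$. Until it saturates, this grows faster than $\sqrt m$. The proof is at the end of Appendix A.2.

## 5 Goal 2: Auditing Composed Claims

### 5.1 An auditor that is valid for every mechanism

Let $T^{(0)}$ be the curve claimed for the $m$-fold composition. The claim holds exactly when
$$V=\sup_{t>0}\frac{B_{T^{(0)}}(t)-B_{T^{\otimes m}}(t)}{1+t}$$
is zero. We call $V$ the size of the violation.

Within $\mathcal F$, Theorem 4.3 gives a two-sided confidence band, and hence detects violations of size $C(\log n)^C\Delta_{n,m}$. A reported violation is more convincing, however, if it does not rest on smoothness. We obtain such a guarantee on $\mathcal X=[0,1]^d$ by binning the output. Binning can only improve privacy, and it makes Assumption 2 checkable from the data.

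Put $\delta=1/\log m$. Take a grid of side $b_1\asymp(\delta/\sqrt m)^{1/s}$, and refine it to a grid of $k$ cubes with side $\asymp\delta b_1$.

**Algorithm 2 (auditor).**

1. Compute histogram pilots $\hat p,\hat q$ on the $k$ cubes. If $\min(\hat p\wedge\hat q)<1/\log n$, return "No Violation".
2. Compute $\hat B$, using histograms as the fine estimators, with $\rho=k^{1/4}/\sqrt n$ and $\Delta=\sqrt{k/n}+\sqrt m\,\rho$.
3. Return "Violation" if $\hat B(t)<B_{T^{(0)}}(t)-\delta(1+t)$ for some $t$. Otherwise return "No Violation".

**Theorem 5.1.** There is a constant $C_0$ such that 1) and 2) hold for all large $m$ and
$$n=\big\lceil m^{\max\{1+d/(4s),\ d/(2s)\}}(\log m)^{C_0}\big\rceil.$$

1) For *arbitrary* distributions $P,Q$ on $[0,1]^d$ with $T^{\otimes m}\ge T^{(0)}$, the auditor returns "No Violation" with probability at least $1-1/n$.

2) If $(P,Q)\in\mathcal F$ and $V\ge C/\sqrt{\log m}$, it returns "Violation" with probability at least $1-1/n$.

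3) Conversely, let $L\ge L_0(s,d)$, $m\to\infty$ and $n=o(m^{1+d/(4s)})$. Then $\mathcal F$ contains a pair with $P=Q$ and a family with $\operatorname{dist}(T^{\otimes m},0)\to0$ uniformly, such that the two worst-case error probabilities of any test between them sum to at least $1-o(1)$.

Part 3) says that with fewer runs, perfect privacy cannot be told apart from a complete loss of privacy.

### 5.2 Comparison with trained attacks

An *attack* is a test $\phi$ on $\mathcal X^m$, which may depend in any way on $n$ training samples from each of $P$ and $Q$. Its advantage is $\int\phi\,dQ^m-\int\phi\,dP^m$. The best possible advantage is $\mathrm{TV}(P^m,Q^m)$.

The following bound is a quantitative form of a phenomenon established by Gerber and Polyanskiy [9] for likelihood-free testing. We include a short proof for our model.

**Proposition 5.2.** Let $L\ge L_0(s,d)$ and fix any training procedure.

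1) For some pair in $\mathcal F$, the expected advantage falls short of the optimum by at least $c\min\{1,\sqrt m\,n^{-s/(2s+d)}\}$.

2) If $m\to\infty$ and $n=o(m^{1+d/(2s)})$, there are pairs in $\mathcal F$ for which the optimal advantage tends to $1$ while the expected advantage of the attack tends to $0$.

The sample size in Theorem 5.1 is $o(m^{1+d/(2s)})$ for all $s,d$. Algorithm 2 thus exposes complete privacy failures on which a classifier trained with the same data is no better than guessing.

## 6 Examples

The four simulated mechanisms of [1] satisfy Assumption 1 on $\mathbb R$, with $L$ depending on their parameters.

**Gaussian and Laplace mechanisms.** The Gaussian log-density is quadratic, so every $s$ is allowed. The Laplace log-density is Lipschitz, so $s=1$ is allowed.

**Subsampled Gaussian mechanism and DP-SGD.** In the setting of [1], both output finite Gaussian mixtures with a common variance. The log-density is a quadratic plus a log-sum-exp of affine functions, so every $s$ is allowed.

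**Bounded outputs.** The exponential mechanism on $[0,1]^d$ with an $s$-Hölder score satisfies Assumption 1 on the cube.

## 7 Related Work

The closest work on estimation is [1], which proves consistency for one run under continuity assumptions. Later work provides sequential auditors [15] and distribution-free lower bounds on privacy loss [12]. Shi, Wang and Ma [20] obtain finite-sample tests and bands when the optimal rejection regions lie in a VC class. Liu and Oh [18] find minimax rates for estimating $(\varepsilon,\delta)$-DP on finite alphabets, and Koskela and Mohammadi [13] use histograms to estimate privacy profiles. These accuracy guarantees concern the pair of distributions that is sampled.

Nasr et al. [19] audit individual steps of DP-SGD and extrapolate within a parametric family of curves. Cebere et al. [6] estimate the curve of an untrusted primitive by classification and convert it for use in an accountant. We are not aware of an earlier minimax analysis in terms of the number of composed steps. For known distributions, numerical and Fourier accountants are well developed [10, 22], and we take the use of characteristic functions from that literature.

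Several of our statistical tools are classical. Second-order corrections for integral functionals go back to Bickel and Ritov [2] and Birgé and Massart [3]. Fourier expansions of non-smooth functionals appear in [4, 17]. The rate $\rho$ is Ingster's testing rate [11]. For $m=1$, our exponent agrees with that for estimating an $L^1$ norm [17], and our lower bound uses the moment-matching priors of [5, 17]. Kong and Valiant [14] showed in linear models that predictive performance can be estimated before a predictor can be learned. For the Hellinger transform, see [16, 21], and for the median-of-blocks device, see [7]. The new ingredients here are the lattice rounding and the relative error bound that it yields.

## 8 Conclusion and Future Work

We have determined the statistical cost of composing black-box privacy estimates. For long compositions it equals, up to logarithms, the cost of detecting that the mechanism leaks at all.

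Our results are theoretical, and we have neither optimized the logarithms nor run experiments. As in [1], the neighboring datasets are given. The Lévy distance does not resolve type-I errors below $\Delta_{n,m}$. The optimal cost of assumption-free auditing for $s<d/4$ remains open, as does the gain that can be drawn from a known subsampling rate.

## A Appendix

### A.1 Proofs for Goal 1 (upper bounds)

**Proof of Proposition 4.1.** Write
$$w=\sqrt{pq},\qquad u=1-|\psi(\omega)|,\qquad v=u+1/m.$$
Since $\rho\le\Delta/\sqrt m$ and $\bar\omega\Delta\le1$,
$$N^{-1/2}\lesssim\rho\le\Delta\sqrt v,\qquad\bar\omega\rho\le\sqrt v.\tag{4}$$
We will also use
$$p\vee q\le2(p\wedge q)+2(\sqrt p-\sqrt q)^2,\qquad\int(\sqrt p-\sqrt q)^2=2-2\psi(0)\le2u.\tag{5}$$

**Step 1: the working region.** By (2) and $\kappa\Delta\sqrt{f/m}\le f/4+\kappa^2\Delta^2/m$,
$$|\hat f-f|\le f/2+2\kappa^2\Delta^2/m\quad\text{on }\mathcal K.\tag{6}$$
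On $G$ we have $\hat f\ge(200\kappa\bar\omega\Delta)^2/m$, so (6) gives $f\ge\hat f/2$. Inserting this into (2) yields $|\hat f/f-1|\le\tau/6$. Hence, on $G$,
$$|\hat\ell-\ell|\le\tau,\qquad\tau\lesssim\Delta+\frac{\Delta}{\sqrt{m(p\wedge q)}},\qquad p\wedge q\ge\bar\omega^2\rho^2.\tag{7}$$

On $\mathcal K\setminus G$ we have $\hat p\wedge\hat q\le(400\kappa\bar\omega\Delta)^2/m$. By (6) and the conditions on $\mathcal K$, it follows that $\int_{G^c}p\wedge q\lesssim\bar\omega^2\Delta^2/m$. Now use the identity $w=p\wedge q+\sqrt{p\wedge q}\,|\sqrt p-\sqrt q|$, Cauchy–Schwarz and (5). We obtain
$$\int_{G^c}w\lesssim\frac{\bar\omega^2\Delta^2}m+\bar\omega\Delta\sqrt{\frac um}\lesssim\bar\omega\Delta v,\qquad\int_{G^c}p\vee q\lesssim v.\tag{8}$$

**Step 2: one rounded pilot is accurate.** Let $r_\theta=\ell-g_\theta$. On $G$ we have $|r_\theta|\le3\tau$, so $\bar\omega|r_\theta|\le3/10$.

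Let $d_\theta(x)$ be the distance from $\ell(x)$ to $\mathcal L_\theta$. We claim that $|r_\theta|\le3d_\theta$. This is clear if $d_\theta>\tau$. If $d_\theta\le\tau$, the lattice point nearest to $\ell$ is within $2\tau$ of $\hat\ell$. It is the only such point, because distinct lattice points are at least $20\pi\tau$ apart. It therefore equals $g_\theta$, and $|r_\theta|=d_\theta$.

Define $E_\theta=\bar\omega^2\int_G(p\vee q)r_\theta^2$. By (5) and $\bar\omega|r_\theta|\le1$,
$$\bar\omega^2\int_Gwr_\theta^2\le E_\theta\le2\bar\omega^2\int_Gwr_\theta^2+4u.\tag{9}$$
Let $\theta^*$ be an argument of $\psi(\omega)$, and let $\theta_0$ be the nearest grid value modulo $2\pi$.

If $|\omega|\ge1$, then $|\omega|d_{\theta_0}\le\frac\pi2|e^{i\omega\ell}-e^{i\theta^*}|+\pi/n$, and
$$\int w|e^{i\omega\ell}-e^{i\theta^*}|^2=2\psi(0)-2|\psi(\omega)|\le2u.$$
If $|\omega|<1$, then $d_{\theta_0}=|\ell|$, and $w\ell^2\le16w\sinh^2(\ell/4)=4(\sqrt p-\sqrt q)^2$.

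Assumption 2 implies $m\le n$. Thus in both cases
$$E_{\theta_0}\le Cv.\tag{10}$$

**Step 3: the statistics.** Put $y_\theta=qe^{-g_\theta}-p=p(e^{r_\theta}-1)$. The targets of the three statistics are
$$A_\theta=\int_Ge^{zg_\theta}(p+zy_\theta),\qquad I_\theta=\int_G\frac{e^{zg_\theta}}{\hat p}y_\theta^2,\qquad S_\theta=\int_G\frac{e^{g_\theta/2}}{\hat p}y_\theta^2\asymp\int_Gwr_\theta^2.$$
We first bound their mean squared errors in one block.

The statistic $\hat A_\theta$ is unbiased. We have $\mathbb E_P|e^{z\ell}-e^{i\theta^*}|^2=2u$, and (8) gives
$$\mathbb E_P|1_Ge^{zg_\theta}-e^{z\ell}|^2=Q(G^c)+\int_Gq|e^{-zr_\theta}-1|^2\lesssim v+E_\theta.$$
Hence $\operatorname{Var}_P(1_Ge^{zg_\theta})\lesssim v+E_\theta$. The same argument applies to $1_Ge^{(z-1)g_\theta}$ under $Q$. Therefore
$$\mathbb E|\hat A_\theta-A_\theta|^2\lesssim\bar\omega^2\rho^2(E_\theta+v).$$

For the quadratic statistics, write
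$$\tilde y_j/p=e^{r_\theta}\tilde q_j/q-\tilde p_j/p=\zeta+\xi_j.$$
Here $\xi_1,\xi_2$ are independent and centered, and $|\zeta-(e^{r_\theta}-1)|\lesssim\rho$. Both statistics have the form $\int_GW(\zeta+\xi_1)(\zeta+\xi_2)$ with $|W|\le Cw$. Their bias is therefore
$$\lesssim\int_Gw(\rho|r_\theta|+\rho^2)\le\rho\sqrt{E_\theta}/\bar\omega+\rho^2.$$

Let $X\sim f$ and $X'\sim f'$ be independent, with $f,f'\in\{p,q\}$. For any function $h$ on $\mathcal K$, Cauchy–Schwarz on each cube gives
$$\mathbb E\Big|\int\frac{h\,K(\cdot,X)}f\Big|^2\lesssim\int\frac{|h|^2}f,\qquad\mathbb E\Big|\int\frac{h\,K(\cdot,X)K(\cdot,X')}{ff'}\Big|^2\lesssim k\int\frac{|h|^2}{ff'}.$$
Centering in $X$ and in $X'$ does not increase these second moments. Since $w^2=(p\vee q)(p\wedge q)$, we get
$$\mathbb E\Big|\int_GW\zeta\xi_j\Big|^2\lesssim\frac1N\int_G(p\vee q)\zeta^2\lesssim\rho^2\Big(\frac{E_\theta}{\bar\omega^2}+\rho^2\Big),$$
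$$\mathbb E\Big|\int_GW\xi_1\xi_2\Big|^2\lesssim\frac k{N^2}\int_G\frac{p\vee q}{p\wedge q}\lesssim\rho^4\Big(1+\frac u{\bar\omega^2\rho^2}\Big).$$
The last bound uses (5) and (7). By (4), both quadratic statistics have mean squared error $\lesssim(\rho/\bar\omega)^2(E_\theta+v)$.

In each block, a statistic is within twice its root mean squared error of the target with probability at least $3/4$. By Hoeffding's inequality, each median fails this bound with probability at most $n^{-10}$. There are $5n$ real medians. With probability at least $1-n^{-6}$, we therefore have for all $\theta$
$$|\hat A_\theta-A_\theta|+\bar\omega^2|\hat I_\theta-I_\theta|+\bar\omega^2|\hat S_\theta-S_\theta|\lesssim\bar\omega\rho\sqrt{E_\theta+v}.\tag{11}$$

**Step 4: selection.** Combine $\hat S_{\hat\theta}\le\hat S_{\theta_0}$ with (9)–(11) and (4). This gives $E_{\hat\theta}\lesssim v+\sqrt{vE_{\hat\theta}}$, and so $E_{\hat\theta}\lesssim v$. At $\theta=\hat\theta$, the right side of (11) is thus $\lesssim\bar\omega\rho\sqrt v\le\bar\omega\Delta v$.

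**Step 5: the remainder.** We drop the index $\hat\theta$. On $G$, the integrand of $\psi$ is $pe^{zg}(1+y/p)^z$. Expand the power to second order, and replace $1/p$ by $1/\hat p$ in the quadratic term. These two operations cost at most $C\bar\omega^3w|r|^3$ and $C\bar\omega^2wr^2\tau$. By (7),
$$\Big|\int_Gwe^{i\omega\ell}-A-\frac{z(z-1)}2I\Big|\le C\bar\omega^3\int_Gwr^2\tau\lesssim\bar\omega\Delta E+\frac{\bar\omega\Delta}{\sqrt m}\int_G\sqrt{p\vee q}\,(\bar\omega r)^2.$$
Since $\bar\omega|r|\le1$, the last integral is at most $\sqrt{\operatorname{vol}(\mathcal K)E}\lesssim\sqrt v$. The remainder is therefore $\lesssim\bar\omega\Delta v$.

Adding the bounds from (8) and Step 4 proves the claim, because projection onto the unit disc cannot increase the error. $\square$

**Proof of Proposition 4.2.** All pilots satisfy (2), except on an event of probability at most $2mn^{-6}$. Condition on such pilots.

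Consider a frequency at which the bound of Proposition 4.1 holds for every step. Put $u_j=1-|\psi_j|$ and $U=\sum_ju_j$. The errors $\epsilon_j=|\hat\psi_j-\psi_j|$ satisfy $\epsilon_j\le a(u_j+1/m)$ with $a\lesssim\bar\omega\Delta$. If $a\le1/2$, telescoping gives
$$\Big|\prod_j\hat\psi_j-\prod_j\psi_j\Big|\le\sum_j\epsilon_j\prod_{l\ne j}(1-u_l+\epsilon_l)\le a(U+1)e^{(3-U)/2}\le6a.$$
The left side never exceeds $2$. It is therefore $\lesssim\min\{1,\bar\omega\Delta\}$. This bound also holds if $a>1/2$, and at the frequencies where Algorithm 1 stops in its first line.

The remaining frequencies have expected measure at most $2\pi mn^{-6}$ under $d\omega/(\omega^2+1/4)$. By Markov's inequality and $m\le n$, their measure exceeds $1/n$ with probability at most $2\pi n^{-4}$. Otherwise, (1) and $\sqrt t\le1+t$ show that the error of $\hat B$, divided by $1+t$, is
$$\lesssim\frac1n+\int\frac{\min\{1,\bar\omega\Delta\}}{\omega^2+1/4}\,d\omega\lesssim\Delta.$$
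The bound for $\hat T_m$ follows from the triangle inequality. $\square$

**Proof of Theorem 4.3, part 1).** If $\Delta_{n,m}>1$, any curve satisfies the bound. We may thus assume $\Delta=\Delta_{n,m}\le1$, which implies $m/n\le n^{-d/(4s+d)}$. It remains to verify Assumption 2.

Take $\mathcal K=\mathcal X\cap[-R,R]^d$ with $R=\lceil(\log n)^L\rceil$. For $b\le n^{-c}$ with $1/b\in\mathbb N$, tile $\mathcal K$ by cubes of side $b$. Let $K_b$ be the kernel of the orthogonal projection onto polynomials of degree less than $s$ on each cube. Then $|K_b|\le Cb^{-d}$.

We have $\|\log f\|_{C^s(\mathcal K)}\lesssim1$. So on each cube $f$ varies by at most a factor $2$, and $f/\min f$ has $C^s$ norm $\lesssim1$. By Taylor's theorem, the projection error is $\lesssim b^sf$. The choice $b\asymp n^{-2/(4s+d)}$ gives $b^s\asymp\rho$ and $b^{-d}\asymp n^2\rho^4$. This proves ii).

For the pilots, use $K_b$ with $b\asymp(\bar m/n)^{1/(2s+d)}$. Then $b^s\asymp\sigma$ and $(nb^d)^{-1}\asymp\sigma^2/\bar m$. The orthonormal basis functions on a cube are bounded by $Cb^{-d/2}$, and their variance is at most twice the minimum of $f$ on the cube. Bernstein's inequality and a union bound give, with probability at least $1-n^{-6}$,
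$$|\hat f-f|\lesssim\sigma f+\sigma\sqrt{f/\bar m}+\sigma^2/\bar m\quad\text{on }\mathcal K.$$
On $\mathbb R^d$ this implies (2), since $\sigma\le\Delta$. On the cube we have $f\ge e^{-L}$, so the right side is $\lesssim\sigma f$ and (2) holds again. Proposition 4.2 completes the proof. $\square$

**Proof of Corollary 4.4.** Choose $\hat T$ to minimize $\max_{m\le n}\operatorname{dist}(\hat T^{\otimes m},\hat T_m)/\Delta_{n,m}$ up to an additive $1$. With probability at least $1-n^{-2}$, the true curve makes this criterion $\lesssim1$. The triangle inequality then gives the claim for $m\le n$. For $m>n$ we have $\Delta_{n,m}\ge1$, so the claim is trivial. $\square$

### A.2 Proofs for Goal 1 (lower bounds)

**A family of mechanisms.** Let $p=1$ on the cube, and $p\propto\exp(-\sqrt{1+|x|^2})$ on $\mathbb R^d$. Fix a unit cube in $\mathcal X$ and let $\lambda$ be the minimum of $p$ on it. Then $p\asymp\lambda$ on this cube. Choose $k$ disjoint cells of side $b$ inside it.

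Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$ and $|\varphi|\le1$. Let $\varphi_j$ be its rescaled copy on cell $j$. For $\gamma\in[-1,1]^k$ set
$$q_\gamma=p+a\lambda\sum_{j=1}^k\gamma_j\varphi_j.$$
If $a\le b^s/2$, then $\log(q_\gamma/p)$ has bounded $C^s$ norm. Hence $(p,q_\gamma)\in\mathcal F$ for $L\ge L_0(s,d)$. The information per cell is measured by
$$\iota=n\lambda b^da^2.$$

**Lemma A.1.** Let $a\le1/2$ and $\iota\le1$. Let $\nu_0,\nu_1$ be symmetric laws on $[-1,1]$ whose moments of order less than $J$ agree. Let $\Pi_i$ be the law of the data when the $\gamma_j$ are drawn independently from $\nu_i$. Then
$$\mathrm{TV}(\Pi_0,\Pi_1)^2\le Ck(C\iota)^J.$$

**Proof.** The law of the $P$-sample and the cell probabilities do not depend on $\gamma$. Condition on the cell memberships of the $Q$-sample. The cells are then independent.

Consider a cell $j$ containing $H$ points. Relative to $P$ conditioned on this cell, the points have joint density
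$$R_i=\int\prod_{l\le H}\big(1+\gamma\xi(X_l)\big)\,d\nu_i(\gamma),$$
where $\xi=a\lambda\varphi_j/p$ is centered and $|\xi|\le a$. Jensen's inequality and $\log(1+x)\ge x-x^2$ give $R_0\ge e^{-Ha^2}$. Products of $\xi$ over distinct sets of points are orthogonal, so
$$\mathbb E(R_1-R_0)^2\le4\sum_{l\ge J}\binom Hla^{2l}\le4\binom HJa^{2J}e^{Ha^2}.$$
The squared Hellinger distance in this cell is therefore at most $4\binom HJa^{2J}e^{2Ha^2}$.

The count $H$ is binomial with success probability $\pi_j\asymp\lambda b^d$, and
$$\mathbb E\binom HJx^H=\binom nJ(\pi_jx)^J\big(1+\pi_j(x-1)\big)^{n-J}.$$
Taking $x=e^{2a^2}$ bounds the expected squared Hellinger distance by $C(C\iota)^J$. Summing over the cells proves the lemma. $\square$

**Lemma A.2.** Suppose that $\lambda\asymp1$, $k=b^{-d}$ and $\gamma\in\{\pm1\}^k$. If $ma^2\le1$, then $\mathrm{TV}(P^m,Q_\gamma^m)\ge c\sqrt m\,a$. For all $m$, we have $\operatorname{dist}(T^{\otimes m},0)\le e^{-cma^2}$.

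**Proof.** The function $\xi=q_\gamma/p-1$ satisfies $|\xi|\le a$ and $\mathbb E_P\xi^2\asymp a^2$. Under $P^m$, let $Y=\prod_l(1+\xi(X_l))-1$. Then $\mathbb EY^2\ge cma^2$.

The variable $Y$ is a sum of $m$ martingale differences with $L^4$ norm at most $a(1+Ca^2)^{m/4}\le Ca$. Burkholder's inequality gives $\mathbb EY^4\le C(ma^2)^2$. By Hölder's inequality,
$$2\,\mathrm{TV}(P^m,Q_\gamma^m)=\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge c\sqrt m\,a.$$
The second claim follows from $B_{T^{\otimes m}}(t)\le\sqrt t\,\psi(0)^m$ and $\psi(0)\le1-ca^2$. $\square$

**Proof of Theorem 4.3, part 2).** An estimate of $T^{\otimes m}$ with error $\eta$ yields an estimate of $\mathrm{TV}(P^m,Q^m)$ with error at most $2\eta$. It therefore suffices to construct two priors with $\mathrm{TV}(\Pi_0,\Pi_1)\le1/2$ under which this quantity is separated with probability tending to one. We do so for each of the two terms. Below, $c_0$ is a small constant.

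**The term $\sqrt m\,\rho$.** Take $\lambda\asymp1$, $b\asymp n^{-2/(4s+d)}$, $k=b^{-d}$ and $a=c_0\min\{\rho,m^{-1/2}\}$. Let $\nu_0$ be the point mass at $0$, and let $\nu_1$ be uniform on $\{\pm1\}$.

We have $k\iota^2\le Cc_0^4$, so Lemma A.1 with $J=2$ gives $\mathrm{TV}(\Pi_0,\Pi_1)\le1/2$. By Lemma A.2, the separation is at least $c\min\{1,\sqrt m\,\rho\}$.

**The term $\sigma$.** We may assume $\sqrt m\,\rho\le\min\{1,\sigma\}$. Let $J=2\lceil\log n\rceil$. We use the following consequence of [5, Lemma 1] and Bernstein's theorem on polynomial approximation of $|x|$. There are symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $J$ and
$$\int|\gamma|\,d\nu_1-\int|\gamma|\,d\nu_0\ge c/J.$$

Take $b\asymp(\bar m/n)^{1/(2s+d)}$ and $a=c_0b^s$. Choose the cells as follows.

* On the cube, $\lambda=1$ and we take $k=\lfloor b^{-d}/(mJ^2)\rfloor$. Here $m\le(\sigma/\rho)^2\le Cb^{-d/2}$, so $k\ge n^c$.
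* On $\mathbb R^d$, place the unit cube so that $\lambda=1/(mJ^2)$, and take $k=b^{-d}$. Here $m\le\rho^{-2}$, so again $k\ge n^c$.

In both cases $\iota\le Cc_0^2$, and Lemma A.1 gives $\mathrm{TV}(\Pi_0,\Pi_1)\to0$. The union of the cells has the same probability $\pi_*\asymp1/(mJ^2)$ under $P$ and $Q_\gamma$, and the two laws agree outside it.

Restricting to the event that exactly one coordinate falls into the cells gives the lower bound in
$$m(1-\pi_*)^{m-1}\,\mathrm{TV}(P,Q_\gamma)\le\mathrm{TV}(P^m,Q_\gamma^m)\le m\,\mathrm{TV}(P,Q_\gamma).$$
The upper bound is subadditivity. Consequently,
$$\mathrm{TV}(P^m,Q_\gamma^m)=\beta\Big(\frac1k\sum_j|\gamma_j|+O(J^{-2})\Big),\qquad\beta=\tfrac12ma\lambda kb^d\|\varphi\|_1\asymp\frac a{J^2}.$$
The average has standard deviation at most $k^{-1/2}=o(1/J)$. Hence the two priors are separated by $ca/J^3\asymp\sigma/(\log n)^3$. $\square$

**Proof of Remark 1.** Repeat the last argument with a density $p$ of bounded $C^s$ norm that equals $\lambda=1/(mJ^2)$ on $[0,\frac12]^d$. Tile this subcube by cells of side $b\asymp(mn)^{-1/(2s+d)}$, and take $a=c_0\min\{1,mb^s\}$.

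Since $a\lambda\le b^s$, the densities $q_\gamma$ have bounded $C^s$ norm. Again $\iota\le Cc_0^2$ and $\pi_*\asymp1/(mJ^2)$, and now $n^c\le k\le n^2$. The separation is $ca/J^3$, as claimed. $\square$

### A.3 Proofs for Goal 2 (Auditing)

**Proof of Theorem 5.1.** Let $\bar p,\bar q$ be the piecewise constant densities with the same cell probabilities as $P,Q$, and let $\bar T$ be their trade-off curve. Post-processing gives $\bar T^{\otimes m}\ge T^{\otimes m}$.

**Part 1).** Suppose first that $\bar p\wedge\bar q<1/(2\log n)$ on some cell. For large $C_0$ we have $n/k\ge(\log n)^3$. A Chernoff bound for this cell shows that the auditor stops in its first line with probability at least $1-1/n$.

Otherwise, $(\bar p,\bar q)$ satisfies Assumption 2 with $\mathcal K=[0,1]^d$. Part ii) holds because histograms are unbiased for $\bar p,\bar q$ and $k=n^2\rho^4$. Part i) holds with $\kappa=C(\log n)^2$, because Bernstein's inequality gives $|\hat f-f|\le\kappa\sqrt{k/n}\,f$ for $f\in\{\bar p,\bar q\}$.

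We have $k\asymp m^{d/(2s)}(\log m)^{d+d/s}$. By increasing $C_0$, we can thus make $\Delta$ smaller than any given negative power of $\log m$. Proposition 4.2 then yields
$$|\hat B(t)-B_{\bar T^{\otimes m}}(t)|\le\delta(1+t)\quad\text{for all }t\tag{12}$$
with probability at least $1-n^{-3}$. If the claim is true, then $B_{\bar T^{\otimes m}}\ge B_{T^{(0)}}$, and no violation is reported.

**Part 2).** Now $p,q\ge e^{-L}$. With probability at least $1-1/n$, the auditor passes its first line and (12) holds. It remains to show that
$$\operatorname{dist}(\bar T^{\otimes m},T^{\otimes m})\le C\sqrt\delta.\tag{13}$$

Let $\Lambda=q/p$. Let $Q'$ have density $\mathbb E_P[\Lambda\mid\text{cell}]$ with respect to $P$. The cell is a sufficient statistic for $(P,Q')$, so this pair has curve $\bar T$.

On the coarse grid, $\Lambda-1$ is uniformly within $Cb_1^s$ of a piecewise polynomial $g$ of bounded degree. On each coarse cube, $\|\nabla g\|_2\le Cb_1^{-1}\|g\|_2$. By Poincaré's inequality on the fine cubes, $g$ is within $C\delta\|g\|_2$ of a piecewise constant function in $L^2$.

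All densities here are bounded above and below. Hence the Hellinger distance $h(P,Q)=\|\sqrt p-\sqrt q\|_2$ satisfies
$$h(Q,Q')\le C\delta\big(h(P,Q)+m^{-1/2}\big).$$
We distinguish two cases.

* If $\sqrt m\,h(P,Q)\le\delta^{-1/2}$, the distance in (13) is at most $\mathrm{TV}(Q^m,Q'^m)\le\sqrt m\,h(Q,Q')\le C\sqrt\delta$.
* Otherwise $h(P,Q')\ge h(P,Q)/2$ for large $m$. Both composed curves are then within $e^{-c/\delta}$ of zero, because $\psi(0)=1-h^2/2$.

This proves (13). Together with (12), it shows that every violation with $V>C\sqrt\delta+2\delta$ is detected.

**Part 3).** Use the family of Appendix A.2 with uniform random signs and
$$\lambda\asymp1,\qquad a=A/\sqrt m,\qquad 2a\le b^s\le Ca,\qquad k=b^{-d}.\tag{14}$$
Then $k\iota^2\asymp n^2a^{4+d/s}$, which tends to zero if $A\to\infty$ slowly enough. By Lemma A.1, the data are asymptotically indistinguishable from data with $Q=P$. By Lemma A.2, the composed curves tend to zero. $\square$

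**Proof of Proposition 5.2.** Take $\lambda\asymp1$, $k=b^{-d}$ and uniform random signs $\gamma_j$. Given the training data, the signs are independent, with posterior means $\mu_j$.

Let $R_\pm$ be the two conditional densities of the points in cell $j$. Given the number $H$ of these points,
$$\mathbb E[\mu_j^2\mid H]=\frac12\int\frac{(R_+-R_-)^2}{R_++R_-}\le\int\big(\sqrt{R_+}-\sqrt{R_-}\big)^2\le CHa^2.$$
Thus $\mathbb E\mu_j^2\le C\iota$.

Let $\bar Q$ be the posterior average of $Q_\gamma^m$. The posterior expected advantage of any attack is at most $\mathrm{TV}(\bar Q,P^m)$. Put $\chi_j=a^2\lambda^2\int\varphi_j^2/p\asymp a^2/k$. For independent posterior draws $\gamma,\gamma'$, Hoeffding's lemma gives
$$1+\chi^2(\bar Q\,\|\,P^m)=\mathbb E\Big(1+\sum_j\chi_j\gamma_j\gamma_j'\Big)^m\le\exp\Big(m\sum_j\chi_j\mu_j^2+\frac{m^2}2\sum_j\chi_j^2\Big).$$
Since $\mathrm{TV}^2\le\frac12\log(1+\chi^2)$, the advantage, averaged over the signs and the data, is at most
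$$C\sqrt m\,a\Big(\sqrt\iota+\frac{\sqrt m\,a}{\sqrt k}\Big).\tag{15}$$

For part 1), take $b\asymp n^{-1/(2s+d)}$ and $a=c_0\min\{b^s,m^{-1/2}\}$. Then $\iota\le Cc_0^2$. For small $c_0$ and large $n$, the bound (15) is at most half of the lower bound in Lemma A.2.

For part 2), use (14). Then $\iota\asymp na^{2+d/s}$. If $A\to\infty$ slowly enough, (15) tends to zero, while $\mathrm{TV}(P^m,Q_\gamma^m)\to1$ by Lemma A.2.

In both parts, some sign vector has expected advantage no larger than the average. $\square$
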